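# A Short Proof of the Propagation Bound for Direct Policy Iteration with Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Chemali and Lazaric [2015]. For a discounted Markov decision process with bounded rewards and finitely many actions, and under a concentrability assumption, it bounds the loss of direct policy iteration with demonstrations by the minimum of three terms. We derive all three from one elementary identity, obtained by changing a policy one time step at a time. The proof uses no Bellman operator, operator inverse, approximate monotonicity lemma or recursion on value functions. Our statement makes one correction: a value gap carried through $s$ iterations must be measured under the state distribution reached after $s$ optimal steps. This is also what the original argument yields, and we show by example that the bound fails without it.

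## 1 Introduction

We study how errors accumulate in direct policy iteration with demonstrations (DPID) [Chemali and Lazaric, 2015]. Each iteration of this algorithm trains a classifier on two losses. A reinforcement learning (RL) loss penalizes actions that are not greedy for the current policy, and an expert loss penalizes disagreement with a demonstrator. The main guarantee, Theorem 2 of that paper, holds under a concentrability assumption. It gives the final policy the best of three bounds: one for imitation, one for policy iteration, and one for imitation at an intermediate iteration followed by policy iteration.

**Related work.** The original proof rests on a state-wise inequality for direct policy iteration due to Lazaric et al. [2010], in the line of Bertsekas and Tsitsiklis [1996] and Munos [2003]. Chemali and Lazaric add an inequality for the expert and unroll the minimum of the two. We know of no other proof of their theorem.

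For the policy iteration term alone, the shortest proof we know is that of Scherrer [2013, App. A]. It first shows that the loss contracts up to the deterioration between consecutive policies, and then bounds this deterioration separately. Recent analyses of related algorithms still use these two ingredients [Nanda and Chen, 2026].

Our tool is classical. Changing one step at a time is the hybrid argument of cryptography [Goldwasser and Micali, 1984]. In decision processes it gives the performance difference lemma [Kakade and Langford, 2002], and our Lemma 1 is a case of its non-stationary form [Kakade, 2003; Bagnell et al., 2003]. We prove it in full. Bounding imitation loss by classification error is also standard [Ross and Bagnell, 2010; Syed and Schapire, 2010]. We write non-stationary policies as words, following Scherrer and Lesner [2012] and Scherrer [2014], whose algorithms output such policies.

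Our contribution is the choice of policies to compare. In a run of $K$ iterations, we attach to iteration $k$ the policy that acts optimally for $K-k$ steps and follows the $k$-th iterate afterwards. Passing from one of these policies to the next costs only the RL loss, so the theorem becomes a telescoping sum of real numbers. We recall the setting (Sect. 2 and 3), state the identity and the theorem (Sect. 4), and show that the correction to the norms is necessary (Sect. 5). The proofs are in App. A.

## 2 Preliminaries

Let $(\mathcal X,\mathcal A,p,r,\gamma)$ be a Markov decision process (MDP) with a measurable state space, a finite action set, rewards $|r|\le R_{\max}$ and discount $\gamma\in[0,1)$. Every discounted return is bounded in absolute value by $Q_{\max}=R_{\max}/(1-\gamma)$.

A policy is a measurable map $\pi:\mathcal X\to\mathcal A$, with transition kernel $P^\pi$. We write $Q^\pi(x,a)$ for the expected discounted return from playing $a$ at $x$ and following $\pi$ afterwards, and $V^\pi(x)=Q^\pi(x,\pi(x))$. Fix an optimal policy $\pi_*$, with value $V^*$ and kernel $P^*$. Performance is measured under a target distribution $\eta$. We set
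$$\eta_s=\eta(P^*)^s,\qquad \|f\|_{1,\nu}=\int|f|\,d\nu .$$

A *word* is a sequence of policies, used at times $0,1,2,\dots$ in that order. For example, $\pi_*^s\pi^\infty$ follows $\pi_*$ for $s$ steps and then $\pi$ forever. Let $J(w)$ be the expected discounted return of an infinite word $w$ started from $\eta$, and let $J^*=J(\pi_*^\infty)$. The words $\pi_*^\infty$ and $\pi_*^s\pi^\infty$ agree before time $s$, at which point the state has law $\eta_s$. Since $V^*\ge V^\pi$,
$$J^*-J(\pi_*^s\pi^\infty)=\gamma^s\,\|V^*-V^\pi\|_{1,\eta_s}.\tag{1}$$

## 3 The Algorithm and Its Losses

DPID is given a policy class $\Pi$, an initial policy $\pi_0$, an expert policy $\xi$ and two sampling distributions $\rho$ and $\mu$.

**Definition 1.** *The RL loss of a policy $\sigma$ relative to a policy $\pi$, and the expert loss of $\sigma$, are*
$$\mathcal L^{RL}_\pi(\rho,\sigma)=\int\Big[\max_aQ^\pi(x,a)-Q^\pi(x,\sigma(x))\Big]\rho(dx),$$
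$$\mathcal L^E(\mu,\sigma)=\int\mathbb I\{\sigma(x)\ne\xi(x)\}\,\mu(dx).$$

The iterate $\pi_{k+1}$ minimizes over $\Pi$ an empirical version of $\mathcal L^{RL}_{\pi_k}(\rho,\cdot)+\alpha\mathcal L^E(\mu,\cdot)$, where $\alpha\ge0$. In that version, the integrals become averages over $N_{RL}$ states drawn from $\rho$ and $N_E$ states drawn from $\mu$, and $Q^{\pi_k}$ is estimated by truncated rollouts.

The propagation bound is deterministic and does not depend on how the iterates are chosen. Estimating their losses from the sample sizes is a separate question [Chemali and Lazaric, 2015, Thm. 1]. We neither use nor reprove that result.

## 4 Propagation Analysis

We begin with the identity on which the proof rests.

**Lemma 1.** *Let $\beta,\pi,\sigma$ be policies and $s\ge0$. Put $\beta_0=\beta$, and $\beta_t=\pi$ for $t\ge1$. Then*
$$J(\pi_*^s\,\beta\,\pi^\infty)-J(\pi_*^s\,\sigma^\infty)=\sum_{t\ge0}\gamma^{s+t}\;\mathbb E_{x\sim\eta_s(P^\sigma)^t}\Big[Q^\pi(x,\beta_t(x))-Q^\pi(x,\sigma(x))\Big].$$

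**Remark (the identity).** We turn the first word into the second by overwriting its letters from left to right:
$$\begin{array}{cccccc}
\pi_*^s&\beta&\pi&\pi&\pi&\cdots\\
\pi_*^s&\sigma&\pi&\pi&\pi&\cdots\\
\pi_*^s&\sigma&\sigma&\pi&\pi&\cdots\\
\pi_*^s&\sigma&\sigma&\sigma&\pi&\cdots
\end{array}$$
The overwritten letter is always followed by $\pi^\infty$, so the same function $Q^\pi$ gives the cost of every change.

The following assumption, from Chemali and Lazaric [2015], compares the distributions in Lemma 1 with $\rho$ and $\mu$.

**Assumption 1.** *For all integers $s,t\ge0$ there are constants such that*
$$\eta_s(P^\pi)^t\le C_{\eta,\rho}(s,t)\,\rho\ \text{ for every policy }\pi,\qquad \eta_s(P^\xi)^t\le C^E_{\eta,\mu}(s,t)\,\mu,$$
*and the following sums are finite:*
$$C_{\eta,\rho}=(1-\gamma)^2\sum_{s,t\ge0}\gamma^{s+t}C_{\eta,\rho}(s,t),\qquad C^E_{\eta,\mu}(s)=\sum_{t\ge0}\gamma^tC^E_{\eta,\mu}(s,t).$$

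The original notation suppresses the argument of $C^E_{\eta,\mu}(s)$. Any common upper bound can be substituted for it below.

**Theorem 1** (Theorem 2 of Chemali and Lazaric [2015], with corrected norms). *Let $K\ge1$ and let $\pi_0,\dots,\pi_K$ be any policies, for instance the iterates of DPID. Write $\Delta_k=V^*-V^{\pi_k}$, $\Delta_E=V^*-V^\xi$ and $\varepsilon_k=\mathcal L^{RL}_{\pi_k}(\rho,\pi_{k+1})$. Under Assumption 1,*
$$\|\Delta_K\|_{1,\eta}\le\min\{A_K,B_K,C_K\},$$
*where*
$$\begin{aligned}
A_K&=\|\Delta_E\|_{1,\eta}+\frac{2R_{\max}}{1-\gamma}\,C^E_{\eta,\mu}(0)\,\mathcal L^E(\mu,\pi_K),\\[4pt]
B_K&=\min_{1\le j<K}\Big\{\gamma^{K-j}\|\Delta_E\|_{1,\eta_{K-j}}+\frac{2\gamma^{K-j}R_{\max}}{1-\gamma}\,C^E_{\eta,\mu}(K-j)\,\mathcal L^E(\mu,\pi_j)+\frac{C_{\eta,\rho}}{(1-\gamma)^2}\max_{j\le k<K}\varepsilon_k\Big\},\\[4pt]
C_K&=\gamma^K\|\Delta_0\|_{1,\eta_K}+\frac{C_{\eta,\rho}}{(1-\gamma)^2}\max_{0\le k<K}\varepsilon_k,
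\end{aligned}$$
*with the convention $B_1=+\infty$.*

**Remark (comparison with the original statement).** The original proof ends with a state-wise inequality containing $(\gamma P^*)^{K-j}\Delta_E$ and $(\gamma P^*)^K\Delta_0$. Integrating it against $\eta$ and applying Assumption 1 gives exactly Theorem 1.¹ The published $B_K$ appears to keep the norm $\|\Delta_E\|_{1,\eta}$, but Sect. 5 shows that neither $\eta_{K-j}$ nor $\eta_K$ can be replaced by $\eta$ in general.

The distinction vanishes when $\eta P^*=\eta$, and for $B_K$ also when the expert is optimal. The first term of $C_K$ is always at most $2\gamma^KR_{\max}/(1-\gamma)$, which gives the usual bound for direct policy iteration. The original restrictions to two actions and to a bounded subset of $\mathbb R^d$ are not needed.

**Remark (comparison with earlier proofs).** To obtain $C_K$, Scherrer [2013] takes four steps:

1. Split $\Delta_{k+1}$ into three differences of Bellman operators.
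2. Bound the leftover term $V^{\pi_k}-V^{\pi_{k+1}}$ by a second argument, which inverts $I-\gamma P^{\pi_{k+1}}$.
3. Merge the two error terms through a resolvent identity.
4. Unroll the resulting inequality between functions, and expand the inverses into series.

To obtain $A_K$ and $B_K$, Chemali and Lazaric also need a separate expert inequality and the expansion of a nested minimum.

We reach the same estimates by two substitutions in Lemma 1 and a telescoping sum. The saving comes from one observation: the RL loss compares $\pi_{k+1}$ with the *best* action, so it bounds the cost of overwriting *any* letter that is followed by $\pi_k^\infty$. Contraction corresponds to overwriting a letter $\pi_*$, and approximate monotonicity to overwriting the letters $\pi_k$. They are one estimate, and there is no need to separate and recombine them. The nested minimum does not arise either, since the three bounds are three choices of where to start the sum.

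¹ Some factors in the displayed theorem are illegible in the copy we worked from. We take them from Lemma 1 of that paper and the last inequality of its appendix.

## 5 Necessity of the Correction

**Proposition 1.** *For every $\gamma\in(0,1)$ and $K\ge2$, there are a finite two-action MDP, an expert and distributions satisfying Assumption 1, and policies $\pi_0,\dots,\pi_K$, such that*
$$\varepsilon_0=\dots=\varepsilon_{K-1}=\mathcal L^E(\mu,\pi_1)=0,\qquad \|\Delta_K\|_{1,\eta}=\|\Delta_E\|_{1,\eta}=\|\Delta_0\|_{1,\eta}=c,$$
*where $c=\gamma^K/2$. With a suitable class $\Pi$, rollouts of at least $K+1$ steps and $0\le\alpha<(1-\gamma)c/N_{RL}$, DPID started at $\pi_0$ produces these policies with probability tending to one as $N_{RL}\to\infty$.*

With $\eta$ in place of $\eta_{K-j}$, the term $j=1$ of $B_K$ would assert $c\le\gamma^{K-1}c$. With $\eta$ in place of $\eta_K$, the term $C_K$ would assert $c\le\gamma^Kc$. Both assertions are false, and no constant factor independent of $K$ repairs them.

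## 6 Conclusion

Under the original concentrability assumption, the three parts of the DPID propagation bound follow from a single identity for overwriting one policy by another. The argument also explains the quantities in the bound. Each coefficient $C_{\eta,\rho}(s,t)$ pays for at most one change of action, made after $s$ optimal steps and $t$ steps of an iterate. The expert is evaluated under $\eta_{K-j}$ because that is the law of the state at which it takes control.

## A Proofs

*Proof of Lemma 1.* Let $w_t=\pi_*^s\sigma^t\beta_t\pi^\infty$, so that $w_0=\pi_*^s\beta\pi^\infty$ and $w_{t+1}=\pi_*^s\sigma^t\sigma\pi^\infty$. The words $w_t$ and $w_{t+1}$ agree before time $s+t$, at which point the state has law $\eta_s(P^\sigma)^t$. At that time one uses $\beta_t$ and the other uses $\sigma$, and both follow $\pi$ afterwards. By the definition of $Q^\pi$, the difference $J(w_t)-J(w_{t+1})$ is therefore the $t$-th term of the series.

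The first $n$ terms sum to $J(w_0)-J(w_n)$. Since $w_n$ and $\pi_*^s\sigma^\infty$ agree before time $s+n$, their returns differ by at most $2\gamma^{s+n}Q_{\max}$, which tends to zero. ∎

*Proof of Theorem 1.* For $0\le k\le K$, define
$$H_k=J(\pi_*^{K-k}\pi_k^\infty).$$

For $k<K$, apply Lemma 1 with $s=K-k-1$ and $(\beta,\pi,\sigma)=(\pi_*,\pi_k,\pi_{k+1})$. The left side is $H_k-H_{k+1}$. Every bracket is at most the nonnegative function $\max_aQ^{\pi_k}(x,a)-Q^{\pi_k}(x,\pi_{k+1}(x))$, whose $\rho$-integral is $\varepsilon_k$. Assumption 1 gives
$$H_k-H_{k+1}\le\varepsilon_k\sum_{t\ge0}\gamma^{s+t}C_{\eta,\rho}(s,t).$$
Sum over $j\le k<K$, noting that different $k$ have different $s$. Since $\|\Delta_K\|_{1,\eta}=J^*-H_K$, we obtain, for every $0\le j\le K$,
$$\|\Delta_K\|_{1,\eta}\le J^*-H_j+\frac{C_{\eta,\rho}}{(1-\gamma)^2}\max_{j\le k<K}\varepsilon_k,\tag{2}$$
where the last term is zero for $j=K$. By (1), the case $j=0$ is the bound $C_K$.

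Now apply Lemma 1 with $s=K-j$ and $(\beta,\pi,\sigma)=(\pi_j,\pi_j,\xi)$. The left side is $H_j-J(\pi_*^s\xi^\infty)$, and every bracket is at least $-2Q_{\max}\mathbb I\{\pi_j(x)\ne\xi(x)\}$. Assumption 1, together with (1) for $\pi=\xi$, gives
$$J^*-H_j\le\gamma^s\|\Delta_E\|_{1,\eta_s}+2\gamma^sQ_{\max}\,C^E_{\eta,\mu}(s)\,\mathcal L^E(\mu,\pi_j).$$
Substituting in (2) gives $A_K$ for $j=K$, and $B_K$ on minimizing over $1\le j<K$. ∎

*Proof of Proposition 1.* The states are $0,1,\dots,K+1$, and state $0$ is absorbing with zero reward. At a state $i\ge1$, the action *stop* pays $c$ and moves to $0$. The action *go* moves to $i-1$, and pays $1$ if $i=1$ and nothing otherwise.

Let $\eta$ be the point mass at $K+1$, and let $\rho$ and $\mu$ be uniform. Assumption 1 holds with $C_{\eta,\rho}(s,t)=C^E_{\eta,\mu}(s,t)=K+2$. Let $\Pi$ consist of the policies that choose *stop* at $0$. Let $\pi_k$ choose *go* exactly at the states $1,\dots,k$, and take $\xi=\pi_1$, so that $\mathcal L^E(\mu,\pi_1)=0$.

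For $0\le k<K$ and $i\ge1$,
$$Q^{\pi_k}(i,\textit{stop})=c,\qquad Q^{\pi_k}(i,\textit{go})=\begin{cases}\gamma^{i-1}\ge2c,&i\le k+1,\\ \gamma c,&i>k+1.\end{cases}$$
Thus $\pi_{k+1}$ is greedy for $Q^{\pi_k}$, with a margin of at least $(1-\gamma)c$ at every $i\ge1$, and $\varepsilon_k=0$. At state $K+1$, the optimal value is $\gamma^K=2c$, while each of $\pi_0,\dots,\pi_K$ stops and earns $c$. The three norms therefore equal $c$.

It remains to check that DPID produces this sequence. Trajectories are deterministic and are absorbed within $K+1$ steps, so the rollouts are exact. With probability tending to one as $N_{RL}\to\infty$, each of the $K$ samples from $\rho$ contains every state. On that event, at iteration $k$ the policy $\pi_{k+1}$ has empirical joint loss at most $\alpha$. Every other member of $\Pi$ has loss at least $(1-\gamma)c/N_{RL}>\alpha$, so DPID selects $\pi_{k+1}$. ∎
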